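# Local Smooth Contextual Bandits: How Many Neighbors Does Optimal Regret Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-armed contextual bandits with $\beta$-Hölder expected rewards on $[0,1]^d$ when each decision may consult only the $k$ earlier rounds with the nearest contexts. Known rate-optimal algorithms pool about $T^{2\beta/(2\beta+d)}$ nearby rewards. We show that far fewer neighbors suffice, because actions can relay what earlier rounds saw, and we determine how many. Under a sharp margin, the minimax regret rate is attainable with $k=T^\kappa$ if and only if
$$\kappa\ \ge\ \frac{2\max\{\beta/(d+1),\ \beta-1\}}{2\beta+d}.$$
The first term limits how fast information travels. The second is the regret paid for using actions as signals. If contexts and actions are public and only rewards are local, only the second remains: polylogarithmically many neighbors suffice for $\beta\le1$, and polynomially many are necessary for every $\beta>1$. When $\beta\le1+1/d$ or $d=1$, we also find the minimax regret rate for every $k$.

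## 1 Introduction

Many sequential decisions are made by looking up precedents. A physician reads the charts of the most similar past patients, a farmer sees what was planted and harvested in adjacent fields, and an online service retrieves a fixed number of similar users. Each of these is a contextual bandit: a context arrives, an arm is pulled, and only that arm's reward is observed. Each also has a restriction that the usual model omits. A decision sees only a small neighborhood of the history.

Hu, Kallus and Mao (2019) studied expected rewards with Hölder smoothness $\beta$ under a margin condition with exponent $\alpha$. Up to logarithms, they obtained the minimax regret rate $T^\theta$, where
$$\theta=1-\frac{\beta(1+\alpha)}{2\beta+d}.$$
They interpret increasing $\beta$ as a passage from local to global learning. Non-differentiable problems split into isolated small problems, while smoother ones call for data from farther away. This describes the known algorithms. Their lower bound, however, does not restrict what a policy may look at, so it does not say whether distant data are needed. We ask:

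> *If each decision may consult only the $k$ earlier rounds with the nearest contexts, how large must $k$ be to achieve regret $\tilde O(T^\theta)$?*

**What regression suggests.** A mean cannot be estimated from $k$ rewards to accuracy better than $k^{-1/2}$, and the rate $T^\theta$ requires accuracy $T^{-\beta/(2\beta+d)}$. This suggests $k\approx T^{2\beta/(2\beta+d)}$, which is the number of samples that existing optimal algorithms pool.

**What changes in a bandit.** A neighbor's record also contains an action, which was chosen after consulting other neighbors. Information can therefore move beyond a single neighborhood. Two things limit it.

The first is speed. While the elapsed time doubles, a neighborhood receives about $k$ arrivals, so a message can be handed on about $k$ times. It can reach $k^d$ neighborhoods of $k$ rewards each. Thus $k$ neighbors are worth at most about $k^{d+1}$ samples.

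The second is price. Take $\alpha=1$ and $h=T^{-1/(2\beta+d)}$. The optimal regret $Th^{2\beta}$ relies on rewards from a strip of width $h$ around the decision boundary. The strip contains $Th/k$ neighborhoods. When $\beta>1$, the better arm is already known in most of them, and the only way to report a reward is to pull the worse arm, at a cost of about $h$. The total cost $Th^2/k$ is affordable only if $k\ge h^{-2(\beta-1)}$.

**Our contribution: sharp locality thresholds.** We prove that both limits bind every policy and that a single algorithm attains them. Table 1 gives the result for $\alpha=1$.

| Information used by a decision | $\beta\le1$ | $1<\beta\le1+\frac1d$ | $\beta>1+\frac1d$ |
|---|---|---|---|
| Samples pooled by existing algorithms | $2\beta$ | $2\beta$ | $2\beta$ |
| $k$ nearest records (this paper) | $\frac{2\beta}{d+1}$ | $\frac{2\beta}{d+1}$ | $2(\beta-1)$ |
| $k$ nearest rewards, public actions (this paper) | $0$ | $2(\beta-1)$ | $2(\beta-1)$ |

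*Table 1. An entry $x$ stands for $k=T^{x/(2\beta+d)}$. In the last two rows this many neighbors are necessary and sufficient, up to logarithms, for the minimax rate.*

For Lipschitz rewards in the plane, for example, the threshold is $T^{1/6}$ rather than $T^{1/2}$. The last row turns the distinction between local and global learning into a theorem: its exponent leaves zero exactly at $\beta=1$ and tends to one as $\beta\to\infty$.

### 1.1 Related Literature

**Nonparametric contextual bandits.** Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) obtained the rate $T^\theta$ for $\beta\le1$. Hu et al. (2019) is the closest work to ours. We take from it the instance class, the use of local polynomials in epochs, and the idea of discarding an arm where it has too little data. Nearest-neighbor policies were analyzed by Guan and Jiang (2018), Reeve et al. (2018) and Zhao et al. (2025). There $k$ is a tuning parameter of an estimator, and the Lipschitz bias–variance balance gives $k\approx T^{2/(2+d)}$. To our knowledge, the best regret over all policies restricted to $k$ neighbors has not been studied.

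**Learning from actions.** Agents who observe their neighbors' choices and payoffs appear in Ellison and Fudenberg (1993), who analyze specific rules of thumb. Encoding statistics in arm pulls is a known device in multiplayer bandits (Boursier and Perchet, 2019), and we borrow it. The path count behind our speed limit is a standard argument for random arrival orders (Nguyen and Onak, 2008).

**Distributed estimation.** Zhang et al. (2013) and Braverman et al. (2016) bound what can be learned from a limited number of bits, and Szabó and van Zanten (2020) treat nonparametric models. In these works, machines hold disjoint samples and every bit is charged. Here the samples seen by different rounds overlap, and only suboptimal actions are charged. Our Lemma 4 is an elementary relative of the distributed data processing inequality of Braverman et al. and uses the same product structure of transcripts.

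### 1.2 Notation

We write $\ell=\log T$ and take $T$ sufficiently large. Positive constants $c,C,c_1,C_1,\dots$ depend only on the parameters of the instance class, and $c,C$ may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and powers of $\ell$, uniformly in $k$. The Euclidean ball is $\mathcal B(x,r)$, the unit ball has volume $v_d$, and $\underline\beta$ is the largest integer strictly below $\beta$.

### 1.3 Organization

Section 2 defines the problem and Section 3 the algorithm. Section 4 states the bounds and outlines their proofs, and Section 5 concludes. Complete proofs are in the appendix.

## 2 The Local Smooth Contextual Bandit Problem

### 2.1 Rounds and Regret

The triples $(X_t,Y_t(+1),Y_t(-1))\in[0,1]^d\times[0,1]^2$ are i.i.d. Round $t$ observes $X_t$, pulls $A_t\in\{\pm1\}$, and leaves the *record* $(t,X_t,A_t,Y_t)$, where $Y_t=Y_t(A_t)$. Let $\eta_a(x)=\mathbb E[Y(a)\mid X=x]$ and $\tau=\eta_{+1}-\eta_{-1}$. The regret of a policy $\pi$ is
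$$R_T(\pi)=\sum_{t=1}^T\mathbb E\big[|\tau(X_t)|\,\mathbb I(A_t\tau(X_t)<0)\big].$$

### 2.2 The Instance Class

Fix $\beta>0$ and $\alpha\in[0,1]$. The class $\mathcal P$ consists of the distributions satisfying four assumptions.

**Assumption 1 (Smoothness).** Each $\eta_a$ is $\underline\beta$ times continuously differentiable and differs at $x'$ from its degree-$\underline\beta$ Taylor polynomial about $x$ by at most $L\|x-x'\|^\beta$. Also $|\eta_a(x)-\eta_a(x')|\le L\|x-x'\|^{\beta\wedge1}$.

**Assumption 2 (Regular decision regions).** Each $\mathcal Q_a=\{x:a\tau(x)\ge0\}$ is nonempty, and $\operatorname{Leb}[\mathcal Q_a\cap\mathcal B(x,r)]\ge c_0v_dr^d$ for $x\in\mathcal Q_a$ and $r\le r_0$.

**Assumption 3 (Density).** The density of $X$ lies in $[\mu_{\min},\mu_{\max}]$ on $[0,1]^d$, where $0<\mu_{\min}\le1\le\mu_{\max}$.

**Assumption 4 (Margin).** $\mathbb P(0<|\tau(X)|\le u)\le\gamma u^\alpha$ for all $u>0$.

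These are the assumptions of Hu et al. (2019), extended to $\beta<1$ and specialized to full support so that messages can cross the context space. For $\beta\ge1$ and $\alpha>1$, their Proposition 1 shows that $\tau$ cannot change sign on the cube, which is why we take $\alpha\le1$. The *sharp margin* $\alpha=1$ arises when $\tau$ crosses zero with nonvanishing gradient.

As in their lower bound, ours require suitable auxiliary constants: $r_0\le1$, $c_0$ small enough and $\gamma$ large enough in terms of $\alpha,\beta,d,L$.

### 2.3 Local Policies and Minimax Regret

Let $\mathcal N_t\subseteq\{1,\dots,t-1\}$ index the $k\wedge(t-1)$ earlier contexts nearest to $X_t$. Ties have probability zero. Let $U$ be a random seed independent of the data.

**Definition 1.** A policy is *$k$-local* if each $A_t$ is a function of $t$, $U$, $X_t$ and the records indexed by $\mathcal N_t$. It is *$k$-local with public actions* if $A_t$ may also depend on $(X_s,A_s)_{s<t}$.

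Policies may depend on $T$, $k$ and the class parameters. Let $\mathcal R_T^{\rm loc}(k)$ and $\mathcal R_T^{\rm pub}(k)$ be the values of $\inf_\pi\sup_{\mathcal P}R_T(\pi)$ over these two families, and let $\mathcal R_T$ be the unrestricted value. Then
$$\mathcal R_T\le\mathcal R_T^{\rm pub}(k)\le\mathcal R_T^{\rm loc}(k).$$

## 3 RelayBandit: A Low-Regret Algorithm for Small Neighborhoods

The algorithm uses two grids. A *cell* is small enough that a round sees all of it. A *block* is large enough to support a regression estimate. In each epoch, the cells gather data and then combine them across blocks by writing numbers in their actions. The algorithm has a local version and a public version. Both assume $k\ge\ell^3$.

### 3.1 Epoch and Grid Structure

Epoch $j$ consists of the rounds $n\le t<2n$, where $n=2^j$. The first epoch, $j_0$, is the smallest $j$ with $n^{2\beta/(2\beta+d)}\ge\ell^3$. Earlier rounds act arbitrarily. We complete the last epoch in the analysis, which can only increase regret.

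For $u\in(0,1]$, let $\langle u\rangle$ be the largest power of $1/2$ not exceeding $u$. Put $\Lambda=k/\ell^3$ in the local version and $\Lambda=\infty$ in the public version. Define
$$\bar h_j=n^{-\frac1{2\beta+d}}\wedge\big(k^{\frac2{1+\alpha}}/n\big)^{\frac1{d+2}},\qquad \bar r_j=(c_1k/n)^{1/d},\tag{1}$$
$$r_j=\langle\bar h_j\wedge\bar r_j\rangle,\qquad h_j=\langle\bar h_j\wedge\Lambda\bar r_j\rangle .$$
Cells and blocks are the dyadic cubes of sides $r_j$ and $h_j$. From one epoch to the next, each side length stays the same or halves. For a block $B$ with center $x_B$, let $B^*$ be the union of $B$ and the blocks touching it.

### 3.2 Plans and Their Updates

A *plan* for a block has one of two forms.

- A *settled* plan is an arm $a$, which is always pulled. It is *valid* if $a\tau>0$ on the block.
- An *open* plan is a polynomial $p$ and a tolerance $\epsilon$. It pulls $\operatorname{sign}p(x)$ if $|p(x)|>\epsilon$, and a uniformly random arm otherwise. It is *valid* if $|p-\tau|\le\epsilon$ on the block and the infimum of $|p|$ there is at most $\epsilon$.

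In epoch $j_0$, all blocks follow the valid open plan with $p=0$ and $\epsilon=1$. In each later epoch, a block follows the plan computed in the previous epoch for the block containing it. We call the block settled or open accordingly.

A settled block keeps its plan. For an open block $B$, let $\phi(x)$ be the vector of monomials of degree at most $\underline\beta$ in $(x-x_B)/(2h_j)$. Define
$$G_a=\sum\phi(X_t)\phi(X_t)^\top,\qquad \zeta_a=\sum\phi(X_t)Y_t,$$
where the sums run over rounds in the first half of the epoch with $X_t\in B^*$ and $A_t=a$. Each cell rounds its contribution entrywise to multiples of $T^{-2}$, giving totals $\tilde G_a,\tilde\zeta_a$. Set
$$\epsilon_j=C_1\Big(h_j^\beta+\sqrt{\ell/(nh_j^d)}\Big).$$
The new plan is chosen as follows.

1. If $\lambda_{\min}(\tilde G_a)<\lambda_0nh_j^d$ for some $a$, settle on $-a$. If this holds for both arms, choose either.
2. Otherwise let $p=\phi^\top(\tilde G_{+1}^{-1}\tilde\zeta_{+1}-\tilde G_{-1}^{-1}\tilde\zeta_{-1})$. If $\inf_B|p|\le\epsilon_j$, use the open plan $(p,\epsilon_j)$. If not, settle on the sign of $p$ on $B$.

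The constants $c_1,C_1,\lambda_0$ are fixed in Appendix A.2.

### 3.3 Relaying Through Actions

The second half of an epoch is divided into equal time *slots*, ignoring leftover rounds. A cell *posts* a word in $\{\pm1\}^b$ over $b$ consecutive slots: its first arrival in each slot pulls the corresponding symbol. All other rounds follow their plan.

A *message* is a word beginning with $+1,-1$. With $b=\lceil C\ell\rceil$, a message can hold all the rounded sums for a block. A cell's *blank* is the constant word $a\cdots a$ if its block is settled on $a$, and the constant word of $+1$'s otherwise. Under a valid settled plan, posting a blank causes no regret.

For each block $B$, fix a root cell in $B$ and a spanning tree on the cells of $B^*$. In the local version, a cell's parent is found by moving one cell toward the root in every coordinate where the two differ. The depth is then at most $D_j=2h_j/r_j$. In the public version, the tree is a star and $D_j=1$. In both versions, the parent of a cell of $B$ lies in $B$.

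Group the blocks by their coordinates modulo 3, so that within a class the sets $B^*$ are disjoint. The $3^d$ classes are processed one after another, each in three sweeps. In a sweep, cells post in order of depth, with $b$ slots per depth. This uses $3^{d+1}(D_j+1)b$ slots.

> **Algorithm 1: RelayBandit, epoch $j$.**
>
> For $j>j_0$, each round reads its plan from the announcement of the epoch-$(j-1)$ cell containing its context. In the first half of the epoch, all rounds follow their plans. In the second half, each block $B$ runs three sweeps.
>
> 1. **Request** (root to leaves). The root posts a message if $B$ is open. Every other cell of $B^*$ posts a message if its parent did. Cells that do not post a message post their blanks.
> 2. **Gather** (leaves to root). A cell that posted a request now posts the sum of its own rounded contribution and the values posted by its children. Other cells post their blanks.
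> 3. **Announce** (root to leaves, within $B$ only). The root posts $a\cdots a$ if the new plan is settled on $a$. Otherwise it posts the totals, which determine $p$. Every other cell of $B$ copies its parent.

A round carries out these instructions using the records it may see, and pulls $+1$ if they cannot be carried out.

## 4 Theoretical Guarantees: Upper and Lower Bounds on Local Minimax Regret

### 4.1 Regret Upper Bound

The analysis rests on two facts: the relay works, and the plans remain valid.

**Lemma 1.** *With probability at least $1-T^{-2}$, every cell receives an arrival in every slot, and for every round $t$ of every epoch $j$, the set $\mathcal N_t$ contains all earlier rounds within distance $2\sqrt d\,r_j$ of $X_t$.*

**Lemma 2.** *Suppose the plans followed in epoch $j$ are valid. Conditionally on the earlier history, all plans prescribed by Section 3.2 are valid with probability at least $1-T^{-2}$.*

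**Theorem 1.** *For $\beta>0$, $\alpha\in[0,1]$ and $\ell^3\le k\le T$, RelayBandit gives*
$$\mathcal R_T^{\rm pub}(k)=\tilde O\Big(T^\theta+T^{1-\frac{1+\alpha}{d+2}}k^{-\frac d{d+2}}\Big),$$
$$\mathcal R_T^{\rm loc}(k)=\tilde O\Big(T^\theta+T^{1-\frac{1+\alpha}{d+2}}k^{-\frac d{d+2}}+Tk^{-\frac{(d+1)(1+\alpha)}2}\Big).$$

*Proof sketch.* Following the plans costs $O(n\epsilon_{j-1}^{1+\alpha})$ in epoch $j$. Posting causes regret only near open blocks, where $|\tau|$ is small, and each cell posts $O(\ell)$ symbols. The bandwidth (1) keeps this cost within a logarithmic factor of the estimation cost. The cap $\Lambda\bar r_j$ leaves time for the sweeps to finish. ∎

### 4.2 Regret Lower Bound: The Speed of Information

Call $s$ an *ancestor* of $t$ if there is a sequence $t=t_0,t_1,\dots,t_m=s$ with $m\ge1$ and $t_{i+1}\in\mathcal N_{t_i}$. Under a $k$-local policy, only the rewards of ancestors can influence $A_t$.

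**Lemma 3.** *For uniform contexts, with probability at least $1-T^{-2}$, every round has at most $C\ell(k+\ell)^{d+1}$ ancestors.*

**Theorem 2.** *Suppose $\alpha=1$ or $\alpha\beta\le1$. Then $\mathcal R_T=\Omega(T^\theta)$, and for $1\le k\le T$,*
$$\mathcal R_T^{\rm loc}(k)=\tilde\Omega\Big(Tk^{-\frac{(d+1)(1+\alpha)}2}\Big).$$

*Proof sketch.* The ancestors' rewards cannot reveal the sign of a gap much smaller than $k^{-(d+1)/2}$. The margin condition allows a gap $\epsilon$ of unknown sign on a set of probability $\epsilon^\alpha$. ∎

The first assertion is the familiar rate, which we verify for our class. The proof also shows that actions are what make small $k$ possible. If a round sees the contexts and both potential rewards of its neighbors, but no actions, its worst-case regret is $\Omega(Tk^{-(1+\alpha)/2})$.

### 4.3 Regret Lower Bound: The Price of Information

With public actions there is no speed limit, and even the absence of a signal carries information. The next lemma controls both signals and their absence.

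**Lemma 4.** *Players $g$ hold independent, finitely valued inputs. The input laws are $P_g$ under $P$ and $Q_g$ under $Q$, with $|Q_g(w)-P_g(w)|\le\delta P_g(w)$ for all $w$ and some $\delta\le1/2$.*

*A string $\mathbf A\in\{\pm1\}^T$ is written one symbol at a time. Some positions are assigned in advance to a player and have a fixed default symbol. The symbol in such a position is a function of the earlier symbols and that player's input. Every other symbol is a function of the earlier symbols alone.*

*If, for all inputs, at most $m$ assigned symbols differ from their defaults, then the laws of $\mathbf A$ under $P$ and $Q$ are within $\delta\sqrt m$ in total variation.*

**Theorem 3.** *Let $\alpha=1$, $\beta>1$ and $k_*=T^{2(\beta-1)/(2\beta+d)}$. For $1\le k\le k_*$, we have $\mathcal R_T^{\rm pub}(k)\ge cT\epsilon_*^2/\ell^6$, where*
$$\epsilon_*=\min\Big\{(T\sqrt k)^{-\frac\beta{3\beta+d-1}},\ \big(T^{1-1/d}k^{1/d}\big)^{-\frac\beta{2\beta+d-1}}\Big\}.\tag{2}$$
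*In particular,*
$$\mathcal R_T^{\rm pub}(k)=\tilde\Omega\Big(T^\theta\,(k_*/k)^{\frac1{d(d+2)}}\Big).$$

*Proof sketch.* Perturb a planar decision boundary by bumps of height $\epsilon$. Rewards very near the plane are too few to reveal the bumps. The remaining rewards are seen only by rounds at which a wrong action is expensive, so a low-regret policy rarely signals there. To handle overlapping neighborhoods, we split these rewards into groups and color the groups so that each round sees at most one group of each color. We then apply Lemma 4 one color at a time. ∎

### 4.4 The Thresholds

**Corollary 1.**

*(i) Let $\alpha=1$ and $k=\lceil T^\kappa\rceil$ with $0<\kappa\le1$. Then*
$$\mathcal R_T^{\rm loc}(k)=\tilde O(\mathcal R_T)\iff\kappa\ge\frac{2\max\{\beta/(d+1),\,\beta-1\}}{2\beta+d},$$
$$\mathcal R_T^{\rm pub}(k)=\tilde O(\mathcal R_T)\iff\kappa\ge\frac{2(\beta-1)}{2\beta+d}.$$
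*For $\beta\le1$ and any $\alpha\in[0,1]$, $k=\lceil\ell^3\rceil$ suffices with public actions.*

*(ii) Let $\beta\le1+1/d$, and let $\alpha=1$ or $\alpha\beta\le1$. For all $1\le k\le T$,*
$$\mathcal R_T^{\rm loc}(k)=\tilde\Theta\Big(T^\theta+Tk^{-\frac{(d+1)(1+\alpha)}2}\Big).$$

*(iii) Let $d=1$ and $\alpha=1$. For all $\beta>0$ and $\ell^3\le k\le T$,*
$$\mathcal R_T^{\rm pub}(k)=\tilde\Theta\big(T^{\frac1{2\beta+1}}+(T/k)^{1/3}\big),\qquad \mathcal R_T^{\rm loc}(k)=\tilde\Theta\big(T^{\frac1{2\beta+1}}+(T/k)^{1/3}+T/k^2\big).$$

## 5 Conclusions

The number of neighbors a bandit needs is governed by the speed and the price of communicating through actions. Under a sharp margin, speed determines the threshold up to $\beta=1+1/d$ and price determines it afterward. Price is an obstacle exactly when $\beta>1$, because smooth estimation draws on contexts where the better arm is already known.

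Two questions remain open. For $d\ge2$, our bounds below the threshold do not match when the price of signaling dominates. For $\alpha<1$ and general $\beta>1$, we have not determined the threshold itself.

## Appendix A. Omitted Proofs

### A.1 Supporting Lemmas

In all lower bounds, $X$ is uniform, $Y(-1)=1/2$, and $\xi=Y(+1)$ is Bernoulli with mean $1/2+\tau(X)$. Write $z(x)=x_1-1/2$.

**Lemma 5.** *Suppose $\alpha=1$ or $\alpha\beta\le1$. For sufficiently small $\epsilon>0$, put $h=1/\lfloor\epsilon^{-1/\beta}\rfloor$. There are disjoint cubes $\mathcal C_1,\dots,\mathcal C_M$ of side $h$, sets $Z_i\subseteq\mathcal C_i$ of equal volume and total volume at least $c\epsilon^\alpha$, and instances $\mathbb P_\sigma\in\mathcal P$ indexed by $\sigma\in\{\pm1\}^M$, with the following properties.*

1. *$|\tau_\sigma|\le1/4$ everywhere, and $\sigma_i\tau_\sigma\ge c\epsilon$ on $Z_i$.*
2. *Flipping $\sigma_i$ changes $\tau_\sigma$ only on $\mathcal C_i$, and by at most $2\epsilon$.*
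3. *If $\alpha=1<\beta$, then $M=h^{1-d}$, the cubes tile the slab $|z|\le h/2$, and $\operatorname{sign}(z)\,\tau_\sigma\ge c|z|$ wherever $|z|\ge2\epsilon$.*

*Proof.* Let $y_i$ be the center of $\mathcal C_i$, and put
$$\psi(u)=(1-16\|u\|^2)_+^\beta,\qquad f_\sigma(x)=\epsilon\sum_i\sigma_i\,\psi\big((x-y_i)/h\big).$$
The function $\psi$ is $\beta$-Hölder, is supported in $\mathcal B(0,1/4)$, and is at least $(3/4)^\beta$ on $\mathcal B(0,1/8)$. Since $\epsilon\le h^\beta$ and the supports are disjoint, $f_\sigma$ satisfies the bounds of Assumption 1 with a constant independent of $\epsilon$. A small factor $c_2$ below therefore ensures Assumption 1 and $|\tau_\sigma|\le1/4$.

*Case $\alpha\beta\le1$.* Take $M=\lceil\epsilon^\alpha h^{-d}\rceil$ cubes of the grid of side $h$. Since $\alpha\beta\le d$, we have $\epsilon^\alpha\le Mh^d\le C\epsilon^\alpha$. Set $\tau_\sigma=c_2f_\sigma$ and $Z_i=\mathcal B(y_i,h/8)$. Assumption 4 holds because
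$$\mathbb P(0<|\tau_\sigma|\le u)\le CMh^d\min(1,u/\epsilon)^{1/\beta}\le Cu^\alpha.$$

Each $\mathcal Q_a$ is the unit cube with some open balls of radius $h/4$ removed. A grid cube minus its central ball is a scaled copy of a fixed set satisfying an interior cone condition. This gives Assumption 2 for radii up to $2\sqrt d\,h$. A larger ball of radius at most 1 contains grid cubes filling a constant fraction of it, and a constant fraction of each lies in $\mathcal Q_a$.

*Case $\alpha=1<\beta$.* Tile the slab as stated, and set
$$\tau_\sigma=c_2(z+f_\sigma),\qquad Z_i=\big\{x\in\mathcal B(y_i,h/8):|z(x)|\le\tfrac12(3/4)^\beta\epsilon\big\}.$$
As $\epsilon\to0$ we have $\epsilon/h\to0$, so $\|\nabla f_\sigma\|\le1/2$ for small $\epsilon$. Hence $\partial_1\tau_\sigma\ge c_2/2$, which gives Assumption 4. The zero set is a 1-Lipschitz graph within $\epsilon$ of the plane $z=0$. Each $\mathcal Q_a$ is thus a uniformly bi-Lipschitz image of the cube, which gives Assumption 2. Finally, $\operatorname{Leb}[Z_i]\ge c\epsilon h^{d-1}$ and $|f_\sigma|\le\epsilon$.

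In both cases the listed properties follow from the definitions. ∎

Put $\bar k=k+\ell$, $I_j=\{t\le T:2^j\le t<2^{j+1}\}$ and $\rho_j=(C_2\bar k/2^j)^{1/d}$, where $C_2$ is a large constant.

**Lemma 6.** *There is an event $E$, determined by the uniform contexts and of probability at least $1-T^{-2}$, on which the following hold for all $j$.*

1. *If $t\in I_j$ and $s\in\mathcal N_t$, then $\|X_s-X_t\|\le\rho_j$.*
2. *Each cube of the lattice of side $3\rho_j$ contains at most $C\bar k$ contexts from $I_j$.*
3. *Every decreasing sequence in $I_j$ whose consecutive contexts are within $\rho_j$ has at most $C\bar k$ terms.*

*Proof.* Statement 1 is trivial if $\rho_j\ge\sqrt d$. Otherwise $j\ge1$, and given $X_t$, the number of earlier contexts in $\mathcal B(X_t,\rho_j)$ is binomial with mean at least $cC_2\bar k$. For large $C_2$, Chernoff's bound shows that it is at least $k$ with probability $1-T^{-4}$.

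In statement 2, each count has mean at most $3^dC_2\bar k$, so it exceeds $C\bar k$ with probability at most $T^{-4}$. There are $O(T)$ cubes in total.

For statement 3, the expected number of such sequences with $m+1$ terms is at most
$$2^j\binom{2^j}m(v_d\rho_j^d)^m\le T\,(ev_dC_2\bar k/m)^m,$$
which is at most $T^{-4}$ for $m=\lceil C\bar k\rceil$. A union bound completes the proof. ∎

### A.2 Proofs for Section 4.1

**Proof of Lemma 1.** We first show that
$$nr_j^d\ge c\,\ell^3D_j.\tag{3}$$
By (1), the choice of $j_0$, and $k\ge\ell^3$,
$$n\bar h_j^d\ge n^{\frac{2\beta}{2\beta+d}}\wedge n^{\frac2{d+2}}k^{\frac d{d+2}}\ge\ell^3.$$
If $\bar h_j\le\bar r_j$, then $r_j=h_j$ and $D_j\le2$, so (3) follows. Otherwise $nr_j^d\ge ck$, and $D_j\le4k/\ell^3$ in both versions, so (3) follows again.

There are at most $C\ell D_j$ slots. By (3), each cell expects at least $c\ell^2$ arrivals per slot, so it receives none with probability at most $e^{-c\ell^2}$.

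Next, choose $c_1$ so that $2\mu_{\max}v_d(2\sqrt d)^dc_1\le1/6$. Given $X_t$, the number of earlier contexts within $2\sqrt d\,r_j$ is binomial with mean at most $k/6$. It exceeds $k$ with probability at most $2^{-k}$. A union bound over polynomially many events finishes the proof. ∎

**Proof of Lemma 2.** Write $h=h_j$. Given the earlier history, the rounds in the first half of the epoch are i.i.d. The entries of $\phi$ are bounded by 1 on $B^*$, we have $\mathbb P(X\in B^*)\le Ch^d$, and (3) gives $nh^d\ge c\ell^3$.

By Bernstein's inequality and a union bound, with probability at least $1-T^{-2}$ the following hold for all open $B$ and both arms. At most $Cnh^d$ of these rounds fall in $B^*$, and
$$\|G_a-\mathbb EG_a\|+\Big\|\sum\phi(X_t)\big(Y_t-\eta_a(X_t)\big)\Big\|\le C\sqrt{nh^d\ell},$$
where the sum is over the rounds defining $G_a$. There are at most $T$ cells, so rounding changes each entry by at most $1/T$.

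Suppose $B$ meets $\mathcal Q_a$. Since $h\le r_0$ for large $T$, Assumption 2 gives $\operatorname{Leb}[\mathcal Q_a\cap B^*]\ge c_0v_dh^d$. Valid plans pull $a$ on this set with probability at least $1/2$.

Consider polynomials $q$ of degree at most $\underline\beta$ with unit coefficient vector. By compactness, the volume of $\{|q|\le u\}\cap[-1,1]^d$ tends to zero with $u$, uniformly in $q$. Hence $\int_Sq^2\ge c$ for every $S\subseteq[-1,1]^d$ of volume at least $c_0v_d2^{-d}$. After rescaling, $\mathbb EG_a\succeq2\lambda_0nh^dI$ for a constant $\lambda_0>0$, which is the one used in the algorithm.

For large $T$, arm $a$ therefore passes the eigenvalue test. So an arm that fails is strictly suboptimal throughout $B$, and step 1 produces a valid plan.

Now suppose both arms pass. Let $\phi^\top\vartheta_a$ be the Taylor polynomial of $\eta_a$ at $x_B$. It is within $Ch^\beta$ of $\eta_a$ on $B^*$. In particular it is bounded on $B$, so $\|\vartheta_a\|\le C$. Thus
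$$\|\tilde\zeta_a-\tilde G_a\vartheta_a\|\le Cnh^{d+\beta}+C\sqrt{nh^d\ell}+C/T.$$
Multiplying by $\|\tilde G_a^{-1}\|\le1/(\lambda_0nh^d)$ shows that $|p-\tau|\le\epsilon_j$ on $B$ when $C_1$ is large enough. Either outcome of step 2 is then valid. Settled plans remain valid on sub-blocks. ∎

**Proof of Theorem 1.** In the local version, a round reads only its own cell, touching cells, and the previous epoch's cell containing it. All of these lie within $2\sqrt d\,r_j$ of its context. In the public version, it reads rewards only from its own cell. By Lemma 1, we may therefore analyze the execution in which all records are visible, at an additional regret of $O(1)$.

Lemmas 1 and 2 and induction show that an empty slot or an invalid plan occurs with probability $O(\ell/T^2)$. This also contributes $O(1)$. The rounds up to the end of epoch $j_0$ contribute $\tilde O(1)$.

Fix $j>j_0$ and condition on an earlier history with no such failure. A valid plan pulls a wrong arm only where $|\tau|\le2\epsilon_{j-1}$. By Assumption 4, the rounds that follow their plans cost at most $Cn\epsilon_{j-1}^{1+\alpha}$ in expectation.

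Let $\mathcal O$ be the union of the sets $B^*$ over open blocks $B$. If no slot is empty, cells outside $\mathcal O$ post only their optimal arm. An open block lies in a block of side at most $2h_j$ on which $\inf|\tau|\le2\epsilon_{j-1}$. Hence
$$|\tau|\le u_j:=2\epsilon_{j-1}+Ch_j^{\beta\wedge1}\quad\text{on }\mathcal O.$$
Each cell posts in at most $C\ell$ slots, fixed in advance. Its first arrival in a slot, if there is one, has the law of $X$ conditioned on the cell. Posting therefore costs at most
$$C\ell r_j^{-d}\,\mathbb E\big[|\tau(X)|\,\mathbb I(X\in\mathcal O)\big]\le C\ell r_j^{-d}u_j^{1+\alpha}.$$
Since $\ell r_j^{-d}\le n$ by (3), the regret of the epoch is at most
$$Cn\epsilon_{j-1}^{1+\alpha}+C\ell r_j^{-d}h_j^{(\beta\wedge1)(1+\alpha)}.\tag{4}$$

Let $e_j=(n\bar h_j^d)^{-1/2}\le1$. From (1),
$$\bar h_j^\beta\le e_j,\qquad \bar h_j^{1+\alpha}/k\le e_j^{1+\alpha},\qquad \bar h_j^{-d}=ne_j^2\le ne_j^{1+\alpha}.$$
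If $\beta\le1$, the first inequality bounds the second term of (4) by $Cne_j^{1+\alpha}$. If $\beta>1$, the other two bound it by $C\ell ne_j^{1+\alpha}$, because $r_j^{-d}\le C(\bar h_j^{-d}+n/k)$. Moreover,
$$\epsilon_{j-1}\le C\sqrt\ell\,\big(e_j+(\Lambda^dk)^{-1/2}\big),\qquad ne_j^{1+\alpha}=\max\Big\{n^\theta,\ n^{1-\frac{1+\alpha}{d+2}}k^{-\frac d{d+2}}\Big\}.$$
All exponents of $n$ are positive. Summing over $O(\ell)$ epochs and substituting $\Lambda$ gives both bounds. ∎

### A.3 Proofs for Section 4.2

**Proof of Lemma 3.** Work on the event $E$ of Lemma 6. Consider a sequence leading from $t$ to an ancestor $s\in I_j$. For each $i\ge j$, at most $C\bar k$ of its steps start in $I_i$, and each has length at most $\rho_i$. Therefore
$$\|X_s-X_t\|\le C\bar k\sum_{i\ge j}\rho_i\le C\bar k\rho_j.$$
A ball of this radius meets at most $C\bar k^d$ lattice cubes of side $3\rho_j$, and each holds at most $C\bar k$ contexts from $I_j$. Summing over $j$ gives the claim. ∎

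**Proof of Theorem 2.** We apply Assouad's method (Tsybakov, 2009) to Lemma 5. Let $\sigma$ be uniform, let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped, and let $\omega=(U,X_1,\dots,X_T)$. Given $\omega$, the actions are deterministic functions of $\xi_1,\dots,\xi_T$, which are independent under each $\mathbb P_\sigma$. Put
$$\Delta_{t,i}=\big|\mathbb P_\sigma(A_t=1\mid\omega)-\mathbb P_{\sigma^i}(A_t=1\mid\omega)\big|.$$
When $X_t\in Z_i$, the conditional error probabilities under $\sigma$ and $\sigma^i$ sum to at least $1-\Delta_{t,i}$. The regret $\bar R$ averaged over $\sigma$ thus satisfies
$$\bar R\ge c\epsilon\sum_{i=1}^M\sum_{t=1}^T\mathbb E\big[\mathbb I(X_t\in Z_i)(1-\Delta_{t,i})\big].\tag{5}$$

All Bernoulli means lie in $[1/4,3/4]$. By Pinsker's inequality, changing $N$ of them by at most $2\epsilon$ changes their joint law in total variation by at most
$$C\epsilon\sqrt N.\tag{6}$$

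For an unrestricted policy, take $N=\#\{s<t:X_s\in\mathcal C_i\}$. This count is independent of $X_t$ and has mean at most $Th^d$. For $\epsilon=cT^{-\beta/(2\beta+d)}$ with $c$ small, (6) has mean at most $1/2$. Then (5) gives $\bar R\ge cT\epsilon^{1+\alpha}\ge cT^\theta$.

For a $k$-local policy, induction on $t$ shows that, given $\omega$, the action $A_t$ depends only on the $\xi_s$ of its ancestors. Take $\epsilon=c(\ell\bar k^{d+1})^{-1/2}$. Lemma 3 and (6) give $\Delta_{t,i}\le1/2$ on $E$, so $\bar R\ge cT\epsilon^{1+\alpha}-1$. The subtracted constant is absorbed by the bound $\mathcal R_T\ge cT^\theta$.

If a round sees its neighbors' potential rewards but no actions, the same argument applies with $N=k$. ∎

### A.4 Proofs for Section 4.3

**Proof of Lemma 4.** Consider the strings $\mathbf a$ that obey the rules at all unassigned positions. For such a string, take the set of inputs with which player $g$ would write her symbols of $\mathbf a$, given the preceding symbols of $\mathbf a$. Let $p_g(\mathbf a)$ and $q_g(\mathbf a)$ be its probabilities under $P_g$ and $Q_g$. Then
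$$P(\mathbf A=\mathbf a)=\prod_gp_g(\mathbf a),\qquad Q(\mathbf A=\mathbf a)=\prod_gq_g(\mathbf a).$$

Let $\Gamma_g=q_g(\mathbf A)/p_g(\mathbf A)$. Then $\mathbb E_P\Gamma_g=1$, since it is the total mass of the law of $\mathbf A$ when only player $g$ switches to $Q_g$. Applying the hypothesis to a set and to its complement gives $|q_g-p_g|\le\delta\min(p_g,1-p_g)$. Hence
$$(\Gamma_g-1)^2\le\delta^2\min\Big\{1,\ \frac{1-p_g(\mathbf A)}{p_g(\mathbf A)}\Big\}.\tag{7}$$

Let $\mathcal S_g$ be the set of these strings in which $g$ writes only defaults. Then
$$\mathbb E_P\frac{\mathbb I(\mathbf A\in\mathcal S_g)}{p_g(\mathbf A)}\le\sum_{\mathbf a\in\mathcal S_g}\prod_{g'\ne g}p_{g'}(\mathbf a)=1.$$
The equality holds because the summands form the law of the string when $g$ is replaced by a player who always writes defaults. It follows that
$$\mathbb E_P\Big[\mathbb I(\mathbf A\in\mathcal S_g)\,\frac{1-p_g(\mathbf A)}{p_g(\mathbf A)}\Big]\le P(\mathbf A\notin\mathcal S_g).$$
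Using (7) on $\mathcal S_g$ and on its complement, we get $\mathbb E_P(\Gamma_g-1)^2\le2\delta^2P(\mathbf A\notin\mathcal S_g)$.

Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the Kullback–Leibler divergence between the two laws of $\mathbf A$ is
$$\sum_g\mathbb E_P[\Gamma_g-1-\log\Gamma_g]\le2\delta^2\sum_gP(\mathbf A\notin\mathcal S_g)\le2\delta^2m.$$
Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 3.** Write $H=T^{1/(2\beta+d)}$ and $\lambda=k_*/k\ge1$. Then (2) reads
$$\epsilon_*^2=H^{-2\beta}\min\Big\{\lambda^{\frac\beta{3\beta+d-1}},\ (H^2\lambda)^{\frac{2\beta}{d(2\beta+d-1)}}\Big\}.$$
The minimum lies between $\lambda^{1/(d(d+2))}$ and $\lambda$. Since $TH^{-2\beta}=T^\theta$, the second assertion of the theorem follows from the first. We also obtain $\epsilon_*\ge H^{-\beta}$ and $k\epsilon_*^2\le1$.

Use Lemma 5 with $\epsilon=\epsilon_*/\ell^3$, keep the notation of (5), and put $w=2\epsilon\sqrt{\bar k}$. We show that $\bar R\ge cT\epsilon^2$, so we may assume $\bar R\le T\epsilon^2$.

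**Step I: Signals from outside a thin strip are rare.** Fix $\omega\in E$ and a cube $\mathcal C_i$. Call a sample $s\in I_j$ with $X_s\in\mathcal C_i$ *near* if $|z(X_s)|\le w+\rho_j$, and *far* otherwise. Let $N_i$ count the near samples. Call round $t$ a *reader* if $\mathcal N_t$ contains a far sample.

If $t$ reads a far sample $s\in I_j$, then $t>s$, so Lemma 6 gives $\|X_t-X_s\|\le\rho_j$. Hence $|z(X_t)|>w$. Also $\rho_j<|z(X_s)|\le h/2$, so $X_t$ is within $h/2$ of $\mathcal C_i$. Each round is therefore a reader for at most $3^d$ cubes.

Give each reader the default action $\operatorname{sign}z(X_t)$. Let $F_i$ count the readers that depart from their defaults, with $F_i=0$ off $E$. By Lemma 5, each departure costs at least $cw$ under every $\sigma$. Thus
$$\sum_i\mathbb EF_i\le C\bar R/w\le CT\epsilon^2/w.$$
Choose $m=\lceil C_3T\epsilon^2/(wM)\rceil$, with $C_3$ large enough that
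$$\frac1M\sum_i\mathbb P(F_i>m)\le\frac18.\tag{8}$$

For the fixed cube, modify the policy so that after $m$ departures all further readers pull their defaults. Non-readers continue to apply the original rules. The modified and original actions agree whenever $F_i\le m$. The modified policy has at most $m$ departures whatever the values of the $\xi_s$.

**Step II: Coloring removes the overlap.** Group the far samples by their index set $I_j$ and their lattice cube of side $3\rho_j$. Each group has at most $C\bar k$ members. Color a group by $j$ and the parities of its lattice coordinates. There are at most $C\ell$ colors.

Distinct groups of one color are at distance at least $3\rho_j$. Two samples from $I_j$ that are seen by the same round are within $2\rho_j$. So each round sees at most one group of each color.

**Step III: Changing one color at a time.** Fix $\sigma$ as well. We pass from the conditional law of $(\xi_s)$ under $\sigma$ to that under $\sigma^i$, and track the law of the modified action sequence in total variation. First change all near samples. By (6), this costs at most $C\epsilon\sqrt{N_i}$.

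Next change the far samples, one color at a time. Put $\delta=C_4\epsilon\sqrt{\bar k\ell}$. Since $k\epsilon_*^2\le1$ and $\epsilon_*\ge H^{-\beta}$, we have $1/T\le\delta\le1/2$ for large $T$.

The log-likelihood ratio of a group is a sum of at most $C\bar k$ independent terms. Each is $O(\epsilon)$ and has mean $O(\epsilon^2)$ under either law. For large $C_4$, Hoeffding's inequality bounds the absolute value of the sum by $\delta/4$ with probability at least $1-T^{-3}$ under either law. Condition both laws of each group on this event. Their ratio then lies in $[1-\delta,1+\delta]$, and the conditioning costs at most $2T^{-2}$ over all groups.

When changing one color, condition on all $\xi_s$ outside it. These have the same law before and after the change. Treat the groups of that color as players, and assign each round to the group it sees, if any. Assigned rounds are readers. Each observed reward $Y_s$ is a function of $A_s$ and $\xi_s$, so the modified action sequence satisfies the hypotheses of Lemma 4. The change therefore costs at most $\delta\sqrt m$.

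Let $\bar\Delta_i=\max_t\Delta_{t,i}$. Undoing the modification under $\sigma$ and $\sigma^i$, and averaging over $\omega$ and $\sigma$, gives
$$\mathbb E\bar\Delta_i\le2\,\mathbb P(F_i>m)+C\epsilon\sqrt{\mathbb EN_i}+C\ell\delta\sqrt m+3T^{-2}.\tag{9}$$

**Step IV: Conclusion.** We have $\mathbb EN_i\le2h^{d-1}\sum_j2^j(w+\rho_j)$ and $M=h^{1-d}$. Hence
$$\epsilon^2\,\mathbb EN_i+\ell^2\delta^2m\le C\ell^3\Big(\bar k\epsilon^2+T\sqrt{\bar k}\,\epsilon^3h^{d-1}+T^{1-1/d}\bar k^{1/d}\epsilon^2h^{d-1}\Big).$$
Now use $\bar k\le2k\ell$, $h\le2\epsilon^{1/\beta}$, $k\epsilon_*^2\le1$ and (2). Each term in parentheses is $O(\ell^{-5})$. By (8) and (9), $M^{-1}\sum_i\mathbb E\bar\Delta_i\le1/2$ for large $T$.

Let $V_i=\#\{t:X_t\in Z_i\}$. These binomial variables have a common mean $v\ge cT\epsilon h^{d-1}$, which tends to infinity. Thus $\mathbb P(V_i\ge v/2)\ge3/4$, and
$$\mathbb E[V_i(1-\bar\Delta_i)]\ge\frac v2\Big(\frac34-\mathbb E\bar\Delta_i\Big).$$
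Substituting in (5) gives $\bar R\ge c\epsilon Mv\ge cT\epsilon^2$. ∎

### A.5 Proof for Section 4.4

**Proof of Corollary 1.** In all stated cases, $\mathcal R_T=\tilde\Theta(T^\theta)$ by Theorem 2 and by the public bound of Theorem 1 with $k=T$. Let $H=T^{1/(2\beta+d)}$. The two additional terms in Theorem 1 satisfy
$$T^{1-\frac{1+\alpha}{d+2}}k^{-\frac d{d+2}}\le T^\theta\iff k\ge H^{(1+\alpha)(\beta-1)},$$
$$Tk^{-\frac{(d+1)(1+\alpha)}2}\le T^\theta\iff k\ge k_0:=H^{\frac{2\beta}{d+1}}.$$

(i) These equivalences give sufficiency. If $\kappa$ is below either threshold, Theorem 2 or Theorem 3 gives regret exceeding $T^\theta$ by a positive power of $T$.

(ii) When $\beta\le1+1/d$, we have $H^{(1+\alpha)(\beta-1)}\le k_0$. So for $k\ge k_0$, both additional terms are at most $T^\theta$. As $k$ decreases from $k_0$, the second grows faster than the first and therefore dominates it. Theorem 2 gives the matching lower bound. For $k<\ell^3$, the trivial upper bound $T$ matches it up to logarithms.

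(iii) The upper bounds are Theorem 1. For $\beta>1$ and $k\le k_*$, equation (2) gives $\epsilon_*=(T\sqrt k)^{-1/3}$, so Theorem 3 yields the term $(T/k)^{1/3}$. In all other cases this term is at most $T^\theta$. Theorem 2 supplies the remaining terms. ∎
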